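# The Critical Switching Cost in Online Caching with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimistic caching policy receives a prediction of the next batch of requests, and its regret depends on the prediction errors instead of the horizon $T$. When every fetch costs $D$, the published bounds grow like $\sqrt T$ even with perfect predictions. This work studies when that growth is necessary. We consider a single cache, one-step predictions, an oblivious adversary, and the best static configuration as benchmark. Batches come from an arbitrary known finite set, the *workload*. All constants depend on the instance.

First, we prove that every workload has a critical switching cost $D^*$, finite except in trivial cases. For $D<D^*$, some policy has regret $O(\sqrt{1+\mathrm{err}_T})$ at every horizon, where $\mathrm{err}_T$ counts the mispredicted batches. For $D>D^*$, the minimax regret is $\Theta(\sqrt T)$ even with perfect predictions. The critical cost has a geometric characterization and can be computed to any precision. Neither the policy nor this computation is claimed to be efficient.

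Then we examine $D=D^*$ under perfect predictions. We construct workloads with minimax regret $\Theta(T^\alpha)$ for every rational $\alpha\in(0,1/2)$, and for irrational exponents such as $\log_6 2$. We also prove that no algorithm can tell whether the regret at the critical cost is bounded above or of order $\sqrt T$.

## Contents

1. Introduction
2. Online Learning for Caching
3. Performance Analysis
4. Workloads at the Critical Cost
5. Conclusions

# Chapter 1. Introduction

A cache keeps a small part of a catalog close to its users. An online policy chooses this part as requests arrive, and its regret compares it with the best fixed choice in hindsight. Without information about the future, the regret typically grows like $\sqrt T$. Accurate predictions remove this growth when the cache can be updated for free. In practice each update requires a download, whose cost may exceed the benefit of the prediction.

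## 1.1 Caching Problem

Zhang [1] studies batched requests, predictions and switching costs in one model. The bounds given there for Optimistic Follow the Perturbed Leader remain of order $\sqrt T$ when all predictions are correct. In the experiments, perfect predictions clearly help at $D=1$, and the advantage has gone at $D=5$. The thesis leaves the precise effect of the switching cost open.

These observations concern one policy, and we ask what holds for the best one. Given the batches that a system can receive, for which switching costs do predictions improve the order of the regret, and which orders are possible?

## 1.2 Related Works

Paschos et al. [2] and Bhattacharjee et al. [3] established the $\sqrt T$ rate for caching without predictions. Mukhopadhyay and Sinha [4] showed that Follow the Perturbed Leader keeps this rate under switching costs.

Mhaisen et al. [5] obtained regret of order $(\sum_t\|x_t-\tilde x_t\|^2)^{1/2}$ from predictions $\tilde x_t$ of the requests $x_t$. Faticanti and Neglia [6] treated batches. Neither regret includes a charge for fetching.

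L. Zhang et al. [7] and Bhaskara et al. [8] showed that $\sqrt T$ regret can persist under movement costs despite lookahead or hints. They take the worst case over a continuum of losses. Burley and Irani [9] and Bubeck and Rabani [10] studied metrical task systems with a restricted set of tasks, measured by competitive ratio.

Several families of finite learning problems have been classified, including partial monitoring [11] and feedback graphs with switching costs [12]. Each has a short list of exponents. Perchet and Mannor [13] studied fast and slow rates of approachability. To our knowledge, no classification has been published for static regret with both predictions and switching costs.

Our proofs borrow the following ideas. We pass to random request sequences by minimax duality, as in [14]. Shadow values are analogous to consistent prices in markets with transaction costs [15]. The definition of a recurrent set resembles the strongly endotactic condition for reaction networks [16]. Undecidability comes from probabilistic automata [17, 18], as it does for probabilistic planning [19].

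## 1.3 Contribution

For the model of Section 2.1, with constants depending on the instance, we prove the following.

1) Every workload has a sharp threshold $D^*$ (Theorem 3.1). Below it, the horizon disappears from the regret bound, although all fetches are charged. Above it, even perfect predictions do not improve the order $\sqrt T$.

2) The threshold is the infimum of the costs that admit a finite geometric certificate. It can be computed to any precision (Theorem 3.2).

3) At the threshold, with perfect predictions, suitably constructed workloads realize a dense set of exponents in $(0,1/2)$ (Theorem 4.1). Hence this family of finite, full-information problems has no finite list of rates.

4) At the threshold, distinguishing regret that is bounded above from $\Theta(\sqrt T)$ regret is undecidable (Theorem 4.2).

# Chapter 2. Online Learning for Caching

## 2.1 System Description

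**Cache Configuration:** There are $N$ files and the cache holds $C<N$ of them. Let $\mathcal Y=\{y\in\{0,1\}^N:\sum_i y_i=C\}$ and $n=|\mathcal Y|$. Changing $y$ to $y'$ takes $d(y,y')=\frac12\|y-y'\|_1$ fetches. For $y\ne y'$ we have $1\le d(y,y')\le C$.

**Request:** A batch is a vector of $N$ nonnegative integers with sum $m$. A workload is a nonempty set $\mathcal X$ of batches, known to the policy. Taking all batches gives the usual batched model. We identify a batch with the function $x(y)=\langle y,x\rangle\in[0,m]$ on $\mathcal Y$. A workload is *trivial* if one configuration is optimal for all its batches.

**Prediction:** In round $t$ the policy sees $\tilde x_t\in\mathbb R^N$, chooses $y_t$, possibly at random, and then sees $x_t\in\mathcal X$. Requests and predictions are fixed in advance. Put

$$\mathrm{err}_T=\#\{t\le T:\|x_t-\tilde x_t\|_1\ge1\}\le\min\Big\{T,\sum_{t\le T}\|x_t-\tilde x_t\|_1^2\Big\}.$$

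**Cost:** Each fetch costs $D\ge0$, and the first configuration is free. The *net reward* is the number of hits minus the fetching costs.

**Regret:** With $X_t=x_1+\dots+x_t$,

$$R_T=\max_{y}X_T(y)-\sum_{t=1}^Tx_t(y_t)+D\sum_{t=2}^Td(y_{t-1},y_t).\tag{2.1}$$

We write $V_T(D)$ for the minimax value of $\mathbb E R_T$ under perfect predictions, $\tilde x_t=x_t$. It is nondecreasing in $D$. It may be negative, so "bounded" will mean bounded above.

Constants $c$ may change from line to line and never depend on $T$. Given a filtration $(\mathcal F_t)$, we write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$.

## 2.2 Predictions or Switching Costs Alone

With perfect predictions and free fetches, the greedy policy gives $V_T(0)\le0$. Without predictions we have the following known bound.

**Theorem 2.1** (Kalai and Vempala [20]). *Fix a finite decision set, bounded linear rewards and an oblivious adversary. For each $T$, some policy has expected regret $O(\sqrt T)$ before switching costs and makes $O(\sqrt T)$ switches in expectation.*

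In particular, $V_T(D)\le c\sqrt T$. For lower bounds we use Hölder's inequality in the form

$$\mathbb E S^+\ge\tfrac12(\mathbb E S^2)^{3/2}(\mathbb E S^4)^{-1/2}\qquad\text{when }\mathbb E S=0.\tag{2.2}$$

Thus a mean-zero martingale with bounded increments and $\mathbb E S_T^2=\Omega(T)$ has $\mathbb E S_T^+=\Omega(\sqrt T)$.

**Lemma 2.1.** *A nontrivial workload has a distribution under which two configurations $k,l$ both maximize $\mathbb E x(y)$, and $x(l)-x(k)$ has positive variance.*

*Proof.* Call two configurations equivalent if they agree on $\mathcal X$. If the claim fails, the maximizers form a single class for every distribution of full support. This class is locally constant, hence constant on the open simplex. By continuity it is optimal for every batch, so the workload is trivial. □

Draw the batches independently from this distribution and supply a constant prediction. By (2.2), every policy has regret $\Omega(\sqrt T)$. Without useful predictions, every nontrivial workload therefore has rate $\Theta(\sqrt T)$, whatever $D$ is.

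## 2.3 Shadow Values

Fix a configuration $k$. For $h\in\mathbb R^{\mathcal Y}$ put $h^\circ=h-h(k)\mathbf 1$, and define the polytope

$$P_D=\{h\in\mathbb R^{\mathcal Y}:h(k)=0,\ h(y)-h(y')\le D\,d(y,y')\text{ for all }y,y'\}.$$

A point of $P_D$ assigns values to the configurations so that no switch is worth more than its cost.

**Lemma 2.2.** *Let $x_t\in\mathcal X$ and $g_t\in P_D$ be adapted processes with $g_t\ge x_t^\circ+\mathbb E_tg_{t+1}$ coordinatewise. Even with perfect predictions, every policy has expected net reward at most $\mathbb E X_T(k)+2CD$.*

*Proof.* Fix the policy's randomness, so that $y_t$ is $\mathcal F_t$-measurable. Then

$$\mathbb E\sum_tx_t^\circ(y_t)\le\mathbb E\Big[g_1(y_1)-g_{T+1}(y_T)+\sum_{t=2}^T\big(g_t(y_t)-g_t(y_{t-1})\big)\Big].$$

The first two terms total at most $2CD$. The sum is at most the fetching cost. □

# Chapter 3. Performance Analysis

Given two configurations $k\ne l$, a *move* is a vector

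$$v=x^\circ+a,\qquad x\in\mathcal X,\quad a\ge0,\quad a(k)=a(l)=0.$$

For $\delta>0$, let $\mathcal V_\delta$ be the finite set of moves in which every entry of $a$ is a multiple of $\delta$ in $[0,m+\delta]$.

## 3.1 Large Switching Costs

**Definition 3.1.** A *certificate for $D$* consists of a pair $k\ne l$, a nonempty finite set $F\subset P_D$, a vector $w$ with $w(l)\ne0$, and a move $v_g$ for each $g\in F$, such that

$$g-v_g+w\in\operatorname{conv}F\qquad\text{and}\qquad g-v_g-w\in\operatorname{conv}F.$$

**Lemma 3.1.** *If $D$ has a certificate, then $V_T(D)=\Omega(\sqrt T)$.*

*Proof.* Define a Markov chain on $F$. From $g_t$, draw a fair sign, and then draw $g_{t+1}\in F$ with mean $g_t-v_{g_t}\pm w$ according to that sign. In round $t$, request the batch of the move $v_{g_t}$. Since $\mathbb E_tg_{t+1}=g_t-v_{g_t}$, Lemma 2.2 applies. The martingale

$$S_T=\sum_{t\le T}(g_{t+1}-\mathbb E_tg_{t+1})(l)=X_T(l)-X_T(k)+g_{T+1}(l)-g_1(l)$$

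has bounded increments, each of conditional variance at least $w(l)^2$. Every policy therefore has $\mathbb E R_T\ge\mathbb E S_T^+-4CD=\Omega(\sqrt T)$. □

## 3.2 Recurrent Sets

A certificate lets the adversary create variance at a constant rate. The main difficulty is that an adversary might create unbounded variance, but only slowly. We show that any increase of $D$ turns such an adversary into a certificate.

Fix $k\neq l$, a finite set $\mathcal V$ of moves, and $\Gamma>0$. Let $\mathbb B$ be the closed Euclidean unit ball.

**Definition 3.2.** A *run in $W\subset\mathbb R^{\mathcal Y}$* is an adapted process $(g_t)_{t\ge0}$ in $\Gamma\mathbb B$ on a finite probability space, together with a bounded stopping time $\tau$, such that for $t<\tau$

$$g_t\in W,\qquad\bar g_t:=\mathbb E_tg_{t+1}\in W,\qquad g_t-\bar g_t\in\mathcal V.$$

Its *energy* is $\mathbb E\sum_{t<\tau}(g_{t+1}(l)-\bar g_t(l))^2$. Let $\mathcal E(W)$ be the supremum of the energy over all runs in $W$.

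**Definition 3.3.** A compact convex set $K$ is *$\mathcal V$-recurrent* if $g(l)$ is not constant on $K$ and every linear functional $\theta$ that is not constant on $K$ has an *exit*. An exit is a pair $(g,v)$ with

$$g\in\arg\max_K\theta,\qquad v\in\mathcal V,\qquad g-v\in K,\qquad\theta(v)>0.$$

**Lemma 3.2.** *If $\mathcal E(P_D)=\infty$, then $P_D$ contains a $\mathcal V$-recurrent set.*

*Proof.* Call a nonempty compact convex set $K\subset P_D$ *rich* if $\mathcal E(K+\epsilon\mathbb B)=\infty$ for every $\epsilon>0$. The set $P_D$ is rich. The intersection of a chain of rich sets is rich, because by compactness its $\epsilon$-neighborhood contains the $\epsilon/2$-neighborhood of some member. By Zorn's lemma there is a minimal rich set $K$. We show that it is recurrent.

Suppose $g(l)$ is constant on $K$. Since $\mathcal V$ is finite, for small $\epsilon$ all moves of a run in $K+\epsilon\mathbb B$ have $v(l)=0$. Then $g_{t\wedge\tau}(l)$ is a martingale bounded by $\Gamma$, so the energy is at most $\Gamma^2$. This contradicts richness.

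Next suppose that $\theta$ is not constant on $K$ and has no exit. Put $s=\max_K\theta$. For all sufficiently small $\gamma,\epsilon>0$ and all $v\in\mathcal V$,

$$g,\ g-v\in K+\epsilon\mathbb B\ \text{ and }\ \theta(g)>s-3\gamma\quad\Longrightarrow\quad\theta(v)\le0.\tag{3.1}$$

Otherwise a limit of counterexamples would be an exit. Fix such a $\gamma$ with $2\gamma<s-\min_K\theta$, and define

$$H^+=\{\theta\ge s-2\gamma\},\qquad H^-=\{\theta\le s-\gamma\},\qquad W^\pm=(K+\epsilon\mathbb B)\cap H^\pm.$$

The sets $K\cap H^\pm$ are nonempty proper subsets of $K$, so they are not rich. As $\epsilon\downarrow0$, the compact sets $W^\pm$ decrease to them. We can therefore fix $\epsilon$ so that (3.1) holds and $\mathcal E(W^\pm)<\infty$.

Take any run in $K+\epsilon\mathbb B$, and put $\phi=(\theta-s+3\gamma)^+$. By (3.1), $\phi(\bar g_t)\ge\phi(g_t)$. By convexity, $\mathbb E_t\phi(g_{t+1})\ge\phi(\bar g_t)$. Hence

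$$\phi(g_0),\ \phi(\bar g_0),\ \phi(g_1),\ \phi(\bar g_1),\ \dots,\ \phi(g_\tau)$$

is a submartingale, bounded independently of the run. By Doob's upcrossing inequality, its number $U$ of upcrossings of $[\gamma,2\gamma]$ satisfies $\mathbb EU\le c$.

Let $\tau_0=0$. Let $\tau_i$ be the first $t>\tau_{i-1}$ at which either $t\ge\tau$ or $\{g_t,\bar g_t\}\not\subset W^\pm$, using $W^+$ for odd $i$ and $W^-$ for even $i$. Leaving $W^+$ means $\phi<\gamma$, and leaving $W^-$ means $\phi>2\gamma$. So at most $2+2U$ of the times $\tau_i$ precede $\tau$.

The steps strictly between consecutive $\tau_i$ form, conditionally on the past, a run in $W^+$ or $W^-$. Each step $\tau_i$ itself contributes at most $4\Gamma^2$. The total energy is thus at most

$$(2+2c)\big(4\Gamma^2+\mathcal E(W^+)+\mathcal E(W^-)\big),$$

which again contradicts richness. □

**Lemma 3.3.** *If $P_D$ contains a $\mathcal V$-recurrent set $K$, then every $D'>D$ has a certificate.*

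*Proof.* For small $\epsilon\in(0,1)$, the compact set

$$G=\{g+\epsilon v:\ v\in\mathcal V,\ g\in K,\ g-v\in K\}$$

lies in $P_{D'}$ and in the affine hull of $K$. For every $\theta$ that is not constant on $K$, an exit gives $\max_G\theta>\max_K\theta$. By separation, $K$ lies in the interior of $\operatorname{conv}G$ relative to that affine hull.

By compactness, some finite $F\subset G$ has a convex hull containing a relative neighborhood of $K$. Choose $w$ parallel to $K$, with $w(l)\ne0$ and $K\pm w\subset\operatorname{conv}F$. Assign the move $v$ to the point $g+\epsilon v\in F$. Since

$$(g+\epsilon v)-v=\epsilon g+(1-\epsilon)(g-v)\in K,$$

this is a certificate. □

## 3.3 Small Switching Costs

We now show that the absence of recurrent sets gives an optimistic bound. We use Burkholder's inequality [21]: martingale differences $\xi_i$ satisfy $\mathbb E\max_j|\sum_{i\le j}\xi_i|^4\le c\,\mathbb E(\sum_i\xi_i^2)^2$.

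**Lemma 3.4.** *Suppose that for no pair $k\ne l$ does $P_{D+2\delta}$ contain a $\mathcal V_\delta$-recurrent set. There is a constant $c$ with the following property. For all integers $T,J\ge1$, some policy has expected regret at most $c\sqrt J$, at cost $D$, on every sequence of length at most $T$ whose predictions lie in $\mathcal X$ and are wrong fewer than $J$ times.*

*Proof.* **1) Duality.** Pad shorter sequences with rounds in which $x_t=\tilde x_t=0$. This cannot decrease the regret. The game is finite, so by the minimax theorem it suffices to bound the regret of the best response to an arbitrary distribution on these sequences.

Let $\mathcal F_t$ be the information available when $y_t$ is chosen, and let $\mathcal F_{T+1}$ contain the whole sequence. The optimal values to go are

$$h_{T+1}=0,\qquad h_t(y)=\max_{y'}\big\{\mathbb E_t(x_t+h_{t+1})(y')-D\,d(y,y')\big\}.$$

Each $h_t$ is $D$-Lipschitz for $d$. Consequently $a_t=h_t-\mathbb E_t(x_t+h_{t+1})$ has all its entries in $[0,m]$.

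Put $Z_t=X_{t-1}+h_t$. The best response earns $\mathbb E\max_yh_1(y)$, so its expected regret is at most

$$\rho=\max\ \mathbb E_t\max_y(Z_{T+1}-Z_t)(y)\ \ge0,$$

where the outer maximum is over $t\le T+1$ and the atoms of $\mathcal F_t$. Condition on a maximizing atom, at time $t_0$, and define

$$A_t=\sum_{t_0\le s<t}a_s,\qquad M_t=Z_t-Z_{t_0}+A_t.$$

Then $M$ is a martingale starting at zero.

**2) Reduction to two configurations.** Let $y^*$ maximize $Z_{T+1}-Z_{t_0}$. Choose $k$ with $\mathbb P(y^*=k)\ge1/n$, and put $p_t=\mathbb P_t(y^*=k)$. Let $\tau$ be the first $t\ge t_0$ with $p_t<1/(2n)$, or $T+1$ if there is none. Since $\mathbb Ep_\tau\ge1/n$, we have $\mathbb P(\tau=T+1)\ge1/(2n)$. Splitting at $\tau$ gives

$$\rho\le\mathbb E(M_\tau-A_\tau)(y^*)+\Big(1-\frac1{2n}\Big)\rho.$$

Moreover $\mathbb EM_\tau(k)=0$, and

$$\mathbb E\big[\mathbf 1_{y^*=k}A_\tau(k)\big]=\mathbb E\sum_{t_0\le t<\tau}p_ta_t(k)\ge\frac1{2n}\mathbb EA_\tau(k).$$

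Subtracting $M_\tau(k)$ and separating the values of $y^*$, we obtain

$$\rho\le2n\sum_{l\ne k}\mathbb E\Big(M_\tau^\circ(l)-\frac{A_\tau(k)+A_\tau(l)}{2n}\Big)^+.\tag{3.2}$$

**3) Variance between breaks.** Fix $l\ne k$. Round each entry of $A_t$ down to a multiple of $\delta$, obtaining $A'_t$. Then $a'_t=A'_{t+1}-A'_t$ is $\mathcal F_t$-measurable, with entries in $[0,m+\delta]$. Define

$$g_t=(h_t+A_t-A'_t)^\circ\in P_{D+\delta},\qquad\hat g_{t+1}=g_{t+1}+(x_t-\tilde x_t)^\circ.$$

Both lie in a ball $\Gamma\mathbb B$ that depends only on the instance and $\delta$. Substitution gives

$$(M_{t+1}-M_t)^\circ=\hat g_{t+1}-\big(g_t-(\tilde x_t+a'_t)^\circ\big).\tag{3.3}$$

Let $\Delta_t$ be coordinate $l$ of this martingale difference, so $|\Delta_t|\le2\Gamma$. Call round $t$:

- *costly* if $a'_t(k)+a'_t(l)>0$;
- *risky* if $\mathbb P_t(x_t\ne\tilde x_t)>\delta/(2m)$;
- a *break* if it is costly or $x_t\ne\tilde x_t$.

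Consider a round that is not costly, risky or padding. By (3.3), $g_t-\mathbb E_t\hat g_{t+1}\in\mathcal V_\delta$. Also $\mathbb E_t\hat g_{t+1}\in P_{D+2\delta}$, because $(x_t-\tilde x_t)^\circ$ lies in $P_{2m}$ and vanishes unless the prediction is wrong.

Start at any round $s$. Stop just before the first costly, risky or padding round, just after the first error, or at $T+1$, whichever comes first. Then $g_s,\hat g_{s+1},\hat g_{s+2},\dots$ is a run in $P_{D+2\delta}$. By Lemma 3.2, $\mathcal E(P_{D+2\delta})<\infty$.

At most one error occurs up to and including the next break. The expected number of risky rounds in that period is therefore at most $2m/\delta$. Padding rounds have $\Delta_t=0$. Restarting the run after each risky round, we get

$$\mathbb E_s\sum_{t=s}^{\text{next break}}\Delta_t^2\le c_1:=\Big(1+\frac{2m}\delta\Big)\big(\mathcal E(P_{D+2\delta})+4\Gamma^2\big),\tag{3.4}$$

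where the sum ends at $T$ if there is no further break.

**4) Summation.** Let $\xi_j$ be the sum of $\Delta_t$ over the rounds $t<\tau$ after break $j-1$, up to and including break $j$. By optional stopping, the $\xi_j$ are martingale differences. On these rounds, (3.4) gives

$$\mathbb E\Big(\sum_t\Delta_t^2\Big)^2\le2\,\mathbb E\sum_t\Delta_t^2\sum_{t'\ge t}\Delta_{t'}^2\le2c_1(4\Gamma^2+c_1).$$

Burkholder's inequality yields $\mathbb E\xi_j^4\le c$. Applied again, it shows that $S_j^*=\max_{i\le j}|\xi_1+\dots+\xi_i|$ satisfies $\mathbb E(S_j^*)^4\le cj^2$.

Suppose $\nu$ breaks precede $\tau$. Then $M_\tau^\circ(l)\le S^*_{\nu+1}$. At least $\nu+1-J$ of these breaks are costly, so $A_\tau(k)+A_\tau(l)\ge\delta(\nu+1-J)^+$. Put $\beta=\delta/(2n)$ and split according to the dyadic range of $(\nu+1)/J$. Term $l$ of (3.2) is at most

$$\mathbb ES^*_{2J}+\sum_{r\ge1}\mathbb E\big(S^*_{2^{r+1}J}-\beta2^{r-1}J\big)^+\le c\sqrt J+\sum_{r\ge1}\frac{c\,(2^{r+1}J)^2}{(\beta2^{r-1}J)^3}=O(\sqrt J).$$

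Here we used $(u-b)^+\le u^4/b^3$. Hence $\rho\le c\sqrt J$. □

## 3.4 The Critical Cost

**Theorem 3.1.** *For any workload, let $D^*$ be the infimum of the costs that have a certificate, with $\inf\emptyset=\infty$.*

1. *If $D>D^*$, then $V_T(D)=\Theta(\sqrt T)$.*
2. *If $D<D^*$, there are a constant $c$ and a single policy such that, for all horizons, requests in $\mathcal X$ and predictions,*
$$\mathbb ER_T\le c\sqrt{1+\mathrm{err}_T}\le c\Big(1+\sum_{t\le T}\|x_t-\tilde x_t\|_1^2\Big)^{1/2}.$$
3. *Trivial workloads have $D^*=\infty$. All others have $1/(2C)\le D^*\le m$.*

*Proof.* 1) A certificate remains valid when $D$ increases. Apply Lemma 3.1 and Theorem 2.1.

2) Choose $\delta>0$ with $D+2\delta<D^*$. By Lemma 3.3, the hypothesis of Lemma 3.4 holds. Deterministic policies form a compact product space, on which the regret for a fixed finite sequence is continuous. For each $J$, a weak limit point as $T\to\infty$ of the policies in Lemma 3.4 therefore has regret at most $c\sqrt J$ at all horizons.

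Replace each prediction by an $\ell_1$-nearest element of $\mathcal X$. Distinct batches are at distance at least 2, so at most $\mathrm{err}_T$ of the new predictions are wrong. In epoch $i=0,1,\dots$, start the policy for $J=2^i+1$ afresh, and run it until $2^i$ further errors have occurred. Each restart costs at most $CD$, and every epoch reached has $2^i\le1+\mathrm{err}_T$. Summing the regrets of the epochs proves the bound.

3) A trivial workload has $V_T\le0$, so it has no certificate.

If $D<1/(2C)$, the moves of a certificate satisfy $|v(l)|\le2CD<1$. Since $v(l)$ is an integer, it is zero. The certificate condition then fails at a point of $F$ that maximizes $g(l)$.

For a nontrivial workload, draw independent batches as in Lemma 2.1. The process $g_t=x_t^\circ\in P_m$ has $\mathbb E_tg_{t+1}\le0$. Lemma 2.2 and (2.2) give $V_T(m)=\Omega(\sqrt T)$, so part 2 forces $D^*\le m$. □

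By Section 2.2, the bound in part 2 cannot be improved to $o(\sqrt{\mathrm{err}_T})$ for any nontrivial workload.

After rescaling, the proofs of parts 1 and 2 use only a finite metric space of configurations and a finite set of reward functions. With errors counted as wrong predictions, they also cover file weights and networks of caches.

**Theorem 3.2.** *There is an algorithm that approximates $D^*$ to any prescribed precision for every nontrivial workload.*

*Proof.* Given rational $D\ge0$ and $\delta>0$, we show how to establish either $D^*\le D+3\delta$ or $D^*\ge D$. Repeating this shrinks the interval $[0,m]$ geometrically. We run two procedures in parallel.

The first looks for a certificate for $D+3\delta$ with $|F|=1,2,\dots$. Each case is a sentence about real polynomial inequalities, and is decidable [22]. By Lemma 3.3, this procedure halts if $P=P_{D+2\delta}$ contains a $\mathcal V_\delta$-recurrent set for some pair.

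The second will halt exactly when no pair has such a set. In that case Lemmas 3.4 and 3.1 give $D^*\ge D$.

The direction space $L$ of a recurrent set is spanned by $\mathcal V_\delta\cap L$, since otherwise some functional would have no exit. There are thus finitely many candidates $(k,l,L)$, all rational, with coordinate $l$ not identically zero on $L$. For each candidate, list the nonzero rational vectors $\theta_1,\theta_2,\dots$ of $L$. Test $j$ asks for $g_1,\dots,g_j$ and $v_1,\dots,v_j\in\mathcal V_\delta\cap L$ such that, for each $i\le j$:

- $g_i,\ g_i-v_i\in P\cap(g_1+L)$ and $\langle\theta_i,v_i\rangle>0$;
- $g_i$ maximizes $\langle\theta_i,\cdot\rangle$ among these $2j$ points.

A test consists of finitely many linear programs. The procedure halts when every candidate has failed some test.

A candidate coming from a recurrent set passes all tests. Conversely, if a candidate passes all tests, a diagonal argument gives infinite sequences $(g_i,v_i)$ satisfying all the conditions. Let $K$ be the closed convex hull of the points $g_i$ and $g_i-v_i$. Every nonzero $\theta\in L$ is a limit of rational vectors of $L$ with the same signs as $\theta$ on the rational set $\mathcal V_\delta$. A subsequential limit of their pairs $(g_i,v_i)$ is an exit for $\theta$. So $K$ has direction space $L$ and is recurrent. □

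# Chapter 4. Workloads at the Critical Cost

Theorem 3.1 leaves one value of $D$ open. To study it, we build workloads in which fetching a file amounts to placing a bet on the next two batches.

## 4.1 Setting

**Betting Game:** Let $\Sigma$ be a finite alphabet containing two *tosses*, $+$ and $-$. Put $\zeta(\pm)=\pm1$, and $\zeta=0$ on the other symbols. The game is given by *contracts* $f_1,\dots,f_r:\Sigma^2\to\mathbb Z$ and an integer $c_0\ge0$. After seeing $\sigma_1,\dots,\sigma_t$, for $t\geq0$, a bettor chooses stakes $b_t\in[0,1]^r$.

A pair $(\epsilon,\psi)\in(0,1]\times[0,\infty)$ is *secured* if some strategy satisfies, for every infinite word and every $T$,

$$\sum_{t=0}^{T-1}\sum_ib_{t,i}f_i(\sigma_{t+1},\sigma_{t+2})\ge\epsilon\sum_{t=1}^T|\zeta(\sigma_t)|-\psi T-c_0.\tag{4.1}$$

A random word is *fair* if $\mathbb E_t\zeta(\sigma_{t+1})=0$ in its natural filtration. Its *leak* at time $t$ is $e_t=\sum_i(\mathbb E_tf_i(\sigma_{t+1},\sigma_{t+2}))^+$.

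**Batches:** Choose an even integer $D\ge2$ with $|f_i|\le D/2$. There is one batch for each *label*

$$(p,\sigma,\sigma',s)\in\mathbb Z_4\times\Sigma^2\times\{0,1\}.$$

Its entries are the phase, the previous symbol, the current symbol and a spare bit. A *legal successor* has phase $p+1$ and previous symbol $\sigma'$. An ordered pair of labels $(u,v)$ is *forbidden* if their phases have opposite parity and $v$ is not a legal successor of $u$. The adversary remains free to request batches in any order.

**Files:** Table 4.1 gives the value of each file in each batch. The files in its first three rows are the *core*, and $n_0$ is their number. Set $C=3n_0$ and $\kappa=c_0+2+(21r+4)D$.

**Table 4.1.** Values at label $(p,\sigma,\sigma',s)$

| File | Copies | Value |
|---|---|---|
| Coin | 1 | $\zeta(\sigma')$ |
| Contract $(i,q)$, $i\le r$, $q\in\mathbb Z_4$ | 1 | $D/2,\ 0,\ D/2+f_i(\sigma,\sigma'),\ -2D$ for $p-q=0,1,2,3$ |
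| Guard of a forbidden pair $(u,v)$ | $\kappa$ | $D$ at $u$, $D/2$ at $v$, otherwise $-2D$ |
| Clock of parity $b\in\{0,1\}$ | $C$ | $D$ if $p\equiv b\pmod 2$, otherwise $-2D$ |
| Blank | $C$ | $0$ |
| Padding | 1 | nonpositive, making the total equal for all labels |

Add one large integer to all values to obtain nonnegative request counts with a common sum $m$. Every configuration has $C$ files, so this does not change the regret. We calculate with the values in the table, all of which are at most $D$. Each label has a forbidden successor, so the guards identify the label from the batch.

A *streak* is a maximal interval of rounds whose phases have the same parity.

**Lemma 4.1.** *If $(\epsilon,\psi)$ is secured, some policy with perfect predictions has expected regret at most $c/\epsilon+\psi T'$, where $T'\le T$ is the number of streaks. The constant $c$ depends only on the game.*

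*Proof.* **1) Core files.** First assume that parities alternate. Consider only core files, with no capacity constraint, an initially empty cache and cost $D$ per fetch. The benchmark is then the sum of the positive parts of their total values.

Fetch a guard when its value is $D$, and evict it when its value is negative. For a guard of $(u,v)$, a *block* is a maximal interval with labels in $\{u,v\}$. These labels alternate. The guard's net reward on a block is:

- nonnegative;
- at least $D/2$ if the block contains the transition $u\to v$;
- at least the value of the block minus $3D/2$.

Between consecutive blocks there is a value $-2D$. So if $b$ blocks contain $u\to v$, the regret on this guard is at most $2D-bD/2$.

For the coin and contract files, divide time into *normal intervals* and *alarms*, emptying these files at each boundary. Start with a normal interval. When its latest label $u$ is followed by a label $v$ with $(u,v)$ forbidden, an alarm begins at $v$. It lasts while the labels stay in $\{u,v\}$, and then a new normal interval begins. Perfect predictions reveal each boundary in time. Distinct alarms for the same pair belong to distinct blocks. With $\nu$ alarms, the guards therefore have total regret at most $c-\kappa\nu$.

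During an alarm, hold a coin or contract file exactly when its values at $u$ and $v$ have positive sum. The regret is at most $3D$ per file.

During a normal interval with current symbols $\sigma_0,\dots,\sigma_{\ell-1}$, restart the betting strategy. In its round $t$, of phase $p$, fetch contract file $(i,p)$ with probability $b_{t,i}$ and hold it for three rounds. The net reward is $f_i(\sigma_{t+1},\sigma_{t+2})$, or $-D/2$ if the interval ends first. If the interval has $z$ tosses, (4.1) shows that these files earn at least

$$\epsilon z-\psi\ell-c_0-2-rD$$

in expectation. Each of the $4r$ contract files has total value at most $2D$ on the interval.

For the coin, run online gradient ascent [23] over all normal rounds together. Hold the coin when a fixed uniform random number in $[0,1]$ is below $\pi$. After each such round, replace $\pi$ by the projection of $\pi+\eta\zeta(\sigma_t)$ onto $[0,1]$. With $z$ tosses in total, the standard regret bound is $1/(2\eta)+\eta z/2$. The expected fetching cost is at most $D\eta z$, plus $D$ per interval. Taking $\eta=\epsilon/(2D)$ gives $D/\epsilon+\epsilon z$, plus $D$ per interval.

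The terms $\epsilon z$ cancel. The remaining constants for one normal interval and one alarm total at most

$$c_0+2+rD+8rD+D+3D(4r+1)=\kappa.$$

The guards pay for all but one such amount. The regret is thus at most $c/\epsilon+\psi T$.

**2) The actual cache.** Give the policy of part 1 only the first round of each streak. In that round, cache the core files it chooses and fill the remaining slots with clocks of the current parity. In the other rounds of the streak, cache all $C$ clocks of that parity.

A clock earns back its fetching cost in the round in which it is fetched. In the second round of a streak, at least $C-n_0$ clocks are already present. Even after paying up to $n_0D$ to restore core files later, this round earns at least $(C-2n_0)D=n_0D$. This covers the benchmark's core files in that round. Each later round of the streak earns $CD$, which is at least the benchmark's whole reward in that round.

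Over the first two rounds of all streaks, any fixed clock has total value at most $2D$. Indeed, consecutive streaks contribute alternately at most $2D$ and at most $-2D$. Blank and padding files have nonpositive values. The regret therefore exceeds that of part 1 by at most $2CD$. □

**Lemma 4.2.** *For every fair word,*

$$V_T(D)\ge\mathbb E\Big(\sum_{t\le T}\zeta(\sigma_t)\Big)^+-\sum_{t\le T}\mathbb Ee_t-ND.$$

*Proof.* Request the labels $(t\bmod4,\sigma_{t-1},\sigma_t,s_t)$, where $\sigma_0$ is fixed and the $s_t$ are independent fair bits. The benchmark can hold $C-1$ blanks together with either the coin or another blank. This gives the first term.

Consider a file with values $z_t$. Suppose an adapted process $h_t\in[0,D]$ satisfies

$$z_t+\mathbb E_th_{t+1}\le h_t+e'_t,\qquad e'_t\ge0.$$

Summation by parts, as in Lemma 2.2, bounds any policy's expected net reward from this file by $D+\sum_t\mathbb Ee'_t$. We choose $h_t$ as follows.

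- For the coin, take $h_t=D/2+\zeta(\sigma_t)$. Fairness gives $e'_t=0$.
- For contract $(i,q)$, in phases $q,q+1,q+2,q+3$ take, respectively,
$$D,\qquad D/2+\mathbb E_tf_i(\sigma_t,\sigma_{t+1}),\qquad D/2+f_i(\sigma_{t-1},\sigma_t),\qquad0.$$
Then $e'_t=(\mathbb E_tf_i(\sigma_{t+1},\sigma_{t+2}))^+$ in phase $q$, and $e'_t=0$ otherwise.
- For every other file, take $h_t=D\,\mathbf 1_{z_t>0}$ and $e'_t=0$. This works for a guard of $(u,v)$ because $u$ is never followed by $u$ or $v$, while the spare bit makes $v$ followed by $u$ with probability at most $1/2$. Clocks alternate between $D$ and $-2D$, and the remaining files are never positive.

Summing over the files proves the lemma. □

## 4.2 Results

### 4.2.1 Intermediate exponents

**Theorem 4.1.** *For all integers $2\le A<B$, there is a workload with an integer critical cost and*

$$V_T(D^*)=\Theta(T^\alpha),\qquad\alpha=\frac{\ln A}{\ln(AB)}.$$

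*These exponents include $\log_62$ and every rational number in $(0,1/2)$.*

*Proof.* Take $\Sigma=\{+,-,\uparrow,\bot\}$, $c_0=A$, and

$$f_1(\sigma,\sigma')=|\zeta(\sigma)|-A\,\mathbf 1_{\sigma=\uparrow}\,|\zeta(\sigma')|,\qquad f_2(\sigma,\sigma')=B\,\mathbf 1_{\sigma=\uparrow}-1.$$

For an integer $k\ge1$, let $j_t$ be the number of consecutive arrows ending at time $t$, capped at $k$, with $j_0=0$. Time $t$ is an *overflow* if $j_{t-1}=j_t=k$. The workload does not depend on $k$.

**1) Upper bound.** Put $\epsilon=A^{-k-1}$. Stake $s(j_t)$ on $f_1$, where $s(j)=\epsilon(1+A+\dots+A^j)\le1$. A toss at time $t+1$ earns

$$s(j_t)-A\,\mathbf 1_{\sigma_t=\uparrow}\,s(j_{t-1}),$$

with the second term absent for $t=0$. This equals $\epsilon-1$ if $t$ is an overflow, and $\epsilon$ otherwise. The term involving $\sigma_{T+1}$ is at least $-A$.

Stake $\phi_t=B^{j_t-k}$ on $f_2$. If $t+1$ is an overflow, this earns $B-1\ge1$, and $\phi_{t+1}=\phi_t$. Otherwise it earns at least $\phi_{t+1}-\phi_t-B^{-k}$. Since $\phi_T\ge\phi_0$, the second contract pays for all overflows at a total cost of at most $TB^{-k}$.

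Thus $(A^{-k-1},B^{-k})$ is secured, and Lemma 4.1 gives $V_T(D)\le cA^{k+1}+TB^{-k}$. Taking $k=\lceil\log_{AB}T\rceil$ gives $O(T^\alpha)$.

**2) Lower bound.** Put $q(j)=\frac12(A/B)^{k-j}$. Given the past, output an arrow with probability $1/B$, a toss with probability $q(j_t)$, and $\bot$ otherwise. Give the tosses independent fair signs. Then

$$\mathbb E_tf_2=0,\qquad\mathbb E_tf_1=q(j_t)-\frac AB\,q\big(\min\{j_t+1,k\}\big).$$

The last expression is zero for $j_t<k$, and at most $1/2$ otherwise. Hence $\mathbb Ee_t\le B^{-k}/2$.

The number of tosses stochastically dominates a binomial variable of mean $\mu=Tq(0)$. The expected positive part of a sum of fair signs is nondecreasing in their number. With a binomial number of signs, the sum has second moment $\mu$ and fourth moment at most $\mu+3\mu^2$. For $\mu\ge1$, (2.2) therefore gives $\mathbb E(\sum_t\zeta(\sigma_t))^+\ge\sqrt\mu/4$.

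Choose $k$ so that $T=\lambda(AB)^k$ with $\frac1{32AB}<\lambda\le\frac1{32}$. Then $\mu=\lambda A^{2k}/2$, which is at least 1 for large $T$. By Lemma 4.2,

$$V_T(D)\ge A^k\Big(\sqrt{\lambda/32}-\frac\lambda2\Big)-ND\ge\frac\lambda2A^k-ND\ge\frac{T^\alpha}{64AB}-ND.$$

Since $0<\alpha<1/2$, Theorem 3.1 forces $D=D^*$. The choice $(A,B)=(2,3)$ gives $\log_62$. The choice $(2^a,2^{b-a})$ gives any rational $a/b\in(0,1/2)$. □

As the switching cost increases, each of these workloads thus passes through three regimes: bounded regret, $\Theta(T^\alpha)$ and $\Theta(\sqrt T)$.

### 4.2.2 Undecidability

We use the undecidability of strict emptiness for probabilistic automata with cut-point $1/2$ [17, 18], in the following form. The input consists of finite sets $Q$ and $\Lambda$, rational stochastic matrices $(M_a)_{a\in\Lambda}$ on $Q$, a rational distribution $\pi$ on $Q$, and a vector $v\in\{-1,1\}^Q$. It is undecidable whether some word $a_1\cdots a_k$ satisfies

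$$\pi M_{a_1}\cdots M_{a_k}v>0.\tag{4.2}$$

**Theorem 4.2.** *No algorithm, given $N$, $C$, a workload and an integer $D$, decides whether $V_T(D)$ is bounded above. This remains true under the promise that $D=D^*$ and that $V_T(D)$ is either bounded above or $\Theta(\sqrt T)$.*

*Proof.* Take $\Sigma=Q\sqcup\Lambda\sqcup\{+,-,\diamond,\bot\}$ and $c_0=3$. Extend vectors on $Q$ by zero to $\Sigma$. The contracts are $f_0$ and $\pm f_j$ for $j\in Q$, where

$$f_0(\sigma,\sigma')=|\zeta(\sigma')|-\mathbf 1_{\sigma\notin\Lambda}\,v(\sigma'),$$

$$f_j(\sigma,\sigma')=\mathbf 1_{\sigma=j}-\pi_j\mathbf 1_{\sigma=\diamond}-\mathbf 1_{\sigma\in\Lambda,\,\sigma'\in Q}\,M_\sigma(\sigma',j).$$

To make them integral, multiply them by a common denominator and divide the stakes below by it. Section 4.1 then computes a caching instance from the automaton.

**1) No word satisfies (4.2).** Stake 1 on $f_0$ and the signed amount $b_t(j)$ on $f_j$. Here $b_0=v$, and $b_{t+1}=M_{\sigma_{t+1}}b_t$ if $\sigma_{t+1}\in\Lambda$, while $b_{t+1}=v$ otherwise. Each $b_t$ is a product of the matrices applied to $v$. So $\|b_t\|_\infty\le1$ and $\pi b_t\le0$. The bets of time $t$ earn

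$$|\zeta(\sigma_{t+2})|+b_t(\sigma_{t+1})-b_{t+1}(\sigma_{t+2})-\mathbf 1_{\sigma_{t+1}=\diamond}\,\pi b_t.$$

The middle terms telescope, and the last term contributes a nonnegative amount. Hence $(1,0)$ is secured, and $V_T(D)$ is bounded by Lemma 4.1.

**2) Some word $a_1\cdots a_k$ satisfies (4.2).** Put $a_0=\diamond$ and $q_i=3^{-i-1}\pi M_{a_1}\cdots M_{a_i}$. Generate a random word using a level $i\in\{0,\dots,k\}$, initially $k$. At level $i$, output:

- $a_i$ with probability $1/3$;
- each $j\in Q$ with probability $q_i(j)$;
- if $i=k$, a fair toss with probability $q_kv\in(0,1/3]$;
- $\bot$ otherwise.

After a symbol of $\Lambda$, lower the level by one. After any other symbol, reset it to $k$.

The identities $q_0=\pi/3$ and $q_i=q_{i-1}M_{a_i}/3$ give $\mathbb E_tf_j=0$. Also $\mathbb E_tf_0=0$: no toss follows a symbol of $\Lambda$, and after any other symbol both terms of $f_0$ have mean $q_kv$. So the word is fair and has no leak.

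At each time the level is $k$ with probability at least $2/3$. The expected number of tosses is therefore $\Omega(T)$. Lemma 4.2, (2.2) and Theorem 2.1 give $V_T(D)=\Theta(\sqrt T)$.

**3) In both cases $D=D^*$.** Let $D'<D$ and $\epsilon=\min\{1,D-D'\}$. Zero stakes secure $(\epsilon,\epsilon)$. The policy of Lemma 4.1 fetches a clock at the start of every streak after the first. At cost $D'$, its regret is thus at most $c/\epsilon+\epsilon T'-(D-D')(T'-1)$, which is bounded. Hence $D^*\ge D$.

Now let $D<D'\le2D$. Draw independent symbols, each a fair toss with a small positive probability and $\bot$ otherwise. All contracts vanish at $(\bot,\bot)$, so their means can be made at most $D'-D$. Repeat the proof of Lemma 4.2 at cost $D'$, taking $h_t=D'$ for contract $(i,q)$ in phase $q$. All terms $e'_t$ vanish, so $V_T(D')=\Omega(\sqrt T)$. Hence $D^*\le D$. □

## 4.3 Summary

**Table 4.2.** Minimax regret for nontrivial workloads

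| Switching cost | No predictions | Perfect predictions |
|---|---|---|
| $D<D^*$ | $\Theta(\sqrt T)$ | bounded above |
| $D=D^*$ | $\Theta(\sqrt T)$ | depends on the workload; a dense set of exponents in $(0,1/2)$ occurs, and boundedness is undecidable |
| $D>D^*$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

# Chapter 5. Conclusions

This work studied the best possible regret in the model of [1], which combines batches, predictions and switching costs.

In the first part, we showed that one number separates the switching costs at which predictions remove the dependence on the horizon from those at which they leave the order unchanged. The central step is that an adversary who creates variance slowly can create it at a constant rate after any increase of the switching cost.

In the second part, we showed that the exception at the critical cost cannot be removed. A dense set of exponents occurs there, and no algorithm can classify all workloads. The examples are specially constructed and have large catalogs, so we make no claim that they resemble measured traces.

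Two questions remain. Our constants come from a compactness argument, and their dependence on $N$, $C$, $m$ and $D^*-D$ is not determined. The policy below the threshold comes from the minimax theorem, and we do not know whether an efficient policy attains the same guarantee for every workload.
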